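# ADDITIVITY OF BICONJUGATES AS A TEST OF CONVEXITY, WITH APPLICATIONS TO RENORMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity $(f+g)^{**}=f^{**}+g^{**}$ serves in duality theory as a substitute for convexity. We call a continuous convex function $g$ on a real Banach space a *convexity test* if this identity forces every proper lower semicontinuous $f$ with a continuous affine minorant to be convex. We prove that $g$ is a test exactly when it is strictly convex and satisfies a relative Kadec condition on a dense subset of each closed convex set. A space carries a test that works point by point if and only if it has an equivalent locally uniformly rotund norm. No space containing $\ell_\infty$ carries any test. Finally, we construct a space that carries a test although none of its equivalent norms is Kadec–Klee or weakly midpoint locally uniformly rotund. The existence of a test therefore lies strictly between locally uniformly rotund and strictly convex renormability.

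**Key words.** biconjugate, nonconvex duality, denting point, locally uniformly rotund norm, tree space

**AMS subject classifications.** Primary, 49N15, 46B03; Secondary, 46B20, 90C26

## 1. Introduction.

Given two extended real-valued functions $f$ and $g$, Dinh, López, and Volle [4] showed that the identity

$$(*)\qquad (f+g)^{**}=f^{**}+g^{**}$$

can take the place of convexity in several results of convex analysis. It yields the Hiriart-Urruty–Phelps sum formula and, when $g$ is an indicator function, global optimality conditions [4, Propositions 4 and 10]. They also found a limit to this generality. If $f$ is proper and lower semicontinuous (lsc) on segments, and satisfies $(*)$ with the indicator of *every* segment meeting its domain, then $f$ is convex [4, Proposition 2(b)].

We ask whether *one* function can do the work of all the segments. For which convex $g$ does $(*)$ have only convex lsc solutions $f$, and does every Banach space carry such a *convexity test*? In terms of optimization, the question is whether a nonconvex $f$ can have zero Fenchel duality gap in every linear perturbation of the problem $\inf(f+g)$.

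Theorem 1 characterizes the tests on an arbitrary Banach space and shows that only indicator functions $f$ need to be examined. Theorem 2 shows that a test working at each point separately exists precisely when the space has an equivalent locally uniformly rotund (LUR) norm. The answer for $(*)$ itself is different. We prove that

$$\text{LUR renormable}\ \Longrightarrow\ \text{carries a convexity test}\ \Longrightarrow\ \text{strictly convex renormable},$$

and that neither implication can be reversed. On $\ell_\infty$, every continuous convex $g$ satisfies $(*)$ with the indicator of a union of two disjoint closed convex sets (Theorem 3). In the other direction, Theorem 4 gives a space with a test that fails renorming properties much weaker than LUR.

Correa, Hantoute, and López [1] characterize $(*)$ for a given pair through $\varepsilon$-subdifferential sum rules, whereas our concern is whether nonconvex solutions exist. The closest convexity criteria we know are those of Volle and Hiriart-Urruty [11] and Ruf and Schmidt [9]. They derive convexity from uniqueness of tilted minimizers, using reflexivity or compact sublevel sets. We assume neither.

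That an LUR norm provides a test follows quickly from known facts on denting points. The difficulty is in deciding what is necessary. The classical obstructions to renorming [3], [5], [6] produce one bad point for each norm, and Theorem 4 shows that this does not exclude a test. To our knowledge, Theorems 1–4 are new. The techniques we borrow are credited where they are used.

## 2. Notation and auxiliary results.

Throughout, $X\neq\{0\}$ is a real Banach space, $\rightharpoonup$ denotes weak convergence of nets, and $\mathbb N=\{1,2,\dots\}$. We write $i_A$ for the indicator function of $A$, with values $0$ and $+\infty$, and $d(\cdot,A)$ for the distance to $A$.

Let $\mathcal F(X)$ be the class of proper lsc functions $f:X\to\mathbb R\cup\{+\infty\}$ having a continuous affine minorant, and let $\Gamma(X)$ consist of its convex members. Biconjugates are taken on $X$. For $f\in\mathcal F(X)$, the function $f^{**}$ is the supremum of the continuous affine minorants of $f$, and $\operatorname{epi}f^{**}=\overline{\operatorname{co}}\operatorname{epi}f$. If $g:X\to\mathbb R$ is continuous and convex, then

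$$(f+g)^{**}\ge f^{**}+g. \tag{2.1}$$

DEFINITION 1. Let $g:X\to\mathbb R$ be continuous and convex.

(i) $g$ is a *convexity test* if every $f\in\mathcal F(X)$ with $(f+g)^{**}=f^{**}+g$ is convex.

(ii) $g$ is a *pointwise test* if, for all $f\in\mathcal F(X)$ and $x\in\operatorname{dom}f^{**}$,
$$(f+g)^{**}(x)=f^{**}(x)+g(x)\ \Longrightarrow\ f(x)=f^{**}(x).$$

(iii) A point $x$ of a convex set $D$ is a *$g$-Kadec point of $D$* if every net $(y_i)\subset D$ with $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ converges to $x$ in norm.

Every pointwise test is a convexity test.

A norm $p$ is *LUR* if $p(x_n)\to p(x)$ and $p(x+x_n)\to2p(x)$ imply $x_n\to x$. It is *weakly midpoint LUR* (wMLUR) if $p(x\pm v_n)\to p(x)$ implies $v_n\rightharpoonup0$. It is *Kadec* if every point is a $p$-Kadec point of $X$, and *Kadec–Klee* if the same condition holds for sequences. An LUR norm is strictly convex, wMLUR, and Kadec.

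We use three known results.

**(K1)** (Lin, Lin, and Troyanski [7].) Let $K$ be a bounded closed convex subset of a Banach space. If $z$ is an extreme point of $K$ at which the identity of $K$ is weak-to-norm continuous, then $z$ is a *denting point*: there are open half-spaces $H\ni z$ with $K\cap H$ of arbitrarily small diameter.

**(K2)** (Troyanski [10]; see [3, IV.3.6].) A Banach space with an equivalent strictly convex Kadec norm has an equivalent LUR norm.

**(K3)** (See [3, section II.7].) For every set $\Omega$, the space $c_0(\Omega)$ has an equivalent LUR norm.

The following splitting principle is immediate from weak lower semicontinuity.

**(S)** Let $\psi_1,\psi_2\in\Gamma(X)$ be finite at $x$. If $y_i\rightharpoonup x$ and $\limsup(\psi_1+\psi_2)(y_i)\le(\psi_1+\psi_2)(x)$, then $\psi_j(y_i)\to\psi_j(x)$ for $j=1,2$.

We also apply (S) to one term of a series and the sum of the remaining terms.

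LEMMA 1. *Let $\varphi\in\mathcal F(X)$, and let $\psi\in\Gamma(X)$ be strictly convex on its domain, with $\psi\le\varphi$ and $\psi(x)=\varphi^{**}(x)<+\infty$. Assume that every net with $\|y_i-x\|\le1$, $y_i\rightharpoonup x$, and $\psi(y_i)\to\psi(x)$ converges in norm. Then $\varphi(x)=\psi(x)$.*

*Proof.* Give $X\times\mathbb R$ the maximum norm. Put $z=(x,\psi(x))$, $E=\operatorname{epi}\psi$, and $K=\{e\in E:\|e-z\|\le1\}$. By strict convexity, $z$ is extreme in $K$. If $(y_i,r_i)\rightharpoonup z$ in $K$, then $\psi(y_i)\le r_i\to\psi(x)$. Hence $\psi(y_i)\to\psi(x)$, and the convergence is in norm.

Given $0<\varepsilon<1$, (K1) provides an open half-space $H\ni z$ with $\operatorname{diam}(K\cap H)<\varepsilon$. The convex set $E\cap H$ contains $z$ and no point at distance $1$ from $z$, so it equals $K\cap H$. Since $z\in\overline{\operatorname{co}}\operatorname{epi}\varphi$, the half-space $H$ meets $\operatorname{epi}\varphi\subset E$. Thus $d(z,\operatorname{epi}\varphi)<\varepsilon$. As $\operatorname{epi}\varphi$ is closed, it contains $z$. ∎

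LEMMA 2. *For $\varphi\in\mathcal F(X)$ and $x_0\in X$, there is a separable closed subspace $Y$, containing $x_0$ and meeting $\operatorname{dom}\varphi$, such that $(\varphi+i_Y)^{**}=\varphi^{**}+i_Y$.*

*Proof.* Put $E=\operatorname{co}\operatorname{epi}\varphi$, and let $Y_1$ be spanned by $x_0$ and a point of $\operatorname{dom}\varphi$. Given a separable $Y_n$, take a countable dense set $P_n\subset Y_n\times\mathbb R$. For each $z\in P_n$, choose a sequence in $E$ whose distances to $z$ tend to $d(z,E)$. All the chosen points are convex combinations of countably many points of $\operatorname{epi}\varphi$. Let $Y_{n+1}$ be the closed span of $Y_n$ and the first components of the latter points.

Set $Y=\overline{\bigcup_nY_n}$ and $E_Y=\operatorname{co}\operatorname{epi}(\varphi+i_Y)$. The functions $d(\cdot,E_Y)$ and $d(\cdot,E)$ agree on $\bigcup_nP_n$, hence on $Y\times\mathbb R$. Therefore $\overline{E_Y}=\overline E\cap(Y\times\mathbb R)$, which is the assertion. ∎

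## 3. Convex functions that detect convexity.

Our first theorem describes all convexity tests. The identity in statement (b) is condition (5.5) of [4], with a convex objective and an arbitrary closed constraint set.

THEOREM 1. *For a continuous convex function $g:X\to\mathbb R$, the following are equivalent.*

(a) *$g$ is a convexity test.*

(b) *Every nonempty closed bounded separable set $A$ satisfying*
$$(g+i_A)^{**}=g+i_{\overline{\operatorname{co}}A} \tag{3.1}$$
*is convex.*

(c) *$g$ is strictly convex, and every closed bounded separable convex set has a dense set of $g$-Kadec points.*

(d) *$g$ is strictly convex, and every closed convex set has a dense set of $g$-Kadec points.*

*Proof.* Taking $f=i_A$ gives (a) ⇒ (b), and (d) ⇒ (c) is obvious.

[(a) ⇒ (d) and (b) ⇒ (c)]: If $g$ is affine on a nontrivial segment, the set of its two endpoints satisfies (3.1). Hence $g$ is strictly convex.

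Let $D\ne\emptyset$ be closed and convex. When only (b) is assumed, let $D$ also be bounded and separable. By a *cap* we mean a set $\{y\in D:g(y)<a(y)\}$, where $a$ is continuous and affine. Caps are relatively open in $D$.

We claim that every open ball $U$ centered in $D$ contains a nonempty cap. Suppose not, and put $A=D\setminus U$. This closed set is nonempty, since nonempty caps exist. If $a\le g+i_A$, then the cap of $a$ lies in $U$, so it is empty and $a\le g+i_D$. Thus $g+i_A$ and $g+i_D$ have the same continuous affine minorants, and
$$g+i_{\overline{\operatorname{co}}A}\le(g+i_A)^{**}=g+i_D.$$
It follows that $\overline{\operatorname{co}}A=D$ and that (3.1) holds. Then $A$ is convex, so $A=D$, a contradiction.

Consequently, the union $D_n$ of all caps of diameter less than $1/n$ is open and dense in $D$. By Baire's theorem, $\bigcap_nD_n$ is dense. Each point $x$ of this intersection is $g$-Kadec, because a net in $D$ with $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ eventually lies in any given cap containing $x$.

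[(c) ⇒ (a)]: Let $f\in\mathcal F(X)$ satisfy $(*)$. Put $h=f^{**}$ and fix $x_0\in\operatorname{dom}h$. We must show that $f(x_0)\le h(x_0)$. Lemma 2, applied to $f+g$, gives a separable closed subspace $Y\ni x_0$ such that
$$\varphi:=f+g+i_Y\in\mathcal F(X),\qquad \psi:=\varphi^{**}=h+g+i_Y.$$
For $0<\varepsilon<1$, consider
$$D=\{y\in Y:\ h(y)\le h(x_0)+\varepsilon,\ \|y-x_0\|\le2\}.$$
By (c), there is a $g$-Kadec point $x$ of $D$ with $\|x-x_0\|<\varepsilon$.

We verify the hypothesis of Lemma 1 at $x$. Let $\|y_i-x\|\le1$, $y_i\rightharpoonup x$, and $\psi(y_i)\to\psi(x)$. We may assume that $y_i\in\operatorname{dom}\psi$. By (S), $h(y_i)\to h(x)$ and $g(y_i)\to g(x)$. Set
$$\eta_i=(h(y_i)-h(x_0)-\varepsilon)^+,\qquad \lambda_i=\frac{\eta_i}{\varepsilon+\eta_i},\qquad y_i'=(1-\lambda_i)y_i+\lambda_ix_0.$$
Then $\lambda_i\to0$ and $\|y_i'-y_i\|\le2\lambda_i$. Convexity gives
$$h(y_i')\le h(x_0)+(1-\lambda_i)(\varepsilon+\eta_i)=h(x_0)+\varepsilon,$$
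so $y_i'\in D$. Moreover, $y_i'\rightharpoonup x$ and $\limsup g(y_i')\le g(x)$, whence $g(y_i')\to g(x)$. Therefore $y_i'\to x$, and so $y_i\to x$.

Lemma 1 now yields $f(x)=h(x)\le h(x_0)+\varepsilon$. Since $\|x-x_0\|<\varepsilon$ and $f$ is lsc, letting $\varepsilon\to0$ finishes the proof. ∎

PROPOSITION 1. *A continuous convex $g:X\to\mathbb R$ is a pointwise test if and only if it is strictly convex and every point is a $g$-Kadec point of $X$.*

*Proof.* For sufficiency, apply Lemma 1 with $\varphi=f+g$ and $\psi=f^{**}+g$. Its hypothesis on nets follows from (S).

Conversely, a pointwise test is strictly convex by Theorem 1. Fix $x$ and $\varepsilon>0$, and let $A=\{y:\|y-x\|\ge\varepsilon\}$. Since $i_A^{**}(x)=0\ne i_A(x)$, we must have $(g+i_A)^{**}(x)>g(x)$. So some continuous affine $a\le g+i_A$ satisfies $a(x)>g(x)$. If $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$, then eventually $a(y_i)>g(y_i)$, which forces $\|y_i-x\|<\varepsilon$. ∎

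*Example* 1. On $\ell_2$, the strictly convex function $g_0(x)=\sum_k2^{-k}x_k^2$ is not a test. Indeed, the sequences $(x+\delta e_n)$ show that no interior point of the unit ball is a $g_0$-Kadec point of the ball. Now let
$$g(x)=g_0(x)+\sum_{k,l\ge1}2^{-k-l}\big(\|x\|+l|x_k|-1\big)^+.$$
If $x\ne0$, some term of the double series is positive at $x$. By (S), the conditions $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ then give $\|y_i\|\to\|x\|$, hence $y_i\to x$. Thus $g$ is a test by Theorem 1. It is not a pointwise test, because $g(e_n/2)\to g(0)$.

We next pass from functions to norms.

THEOREM 2. (i) *$X$ carries a convexity test if and only if the square of some equivalent norm is a convexity test. Any such norm is strictly convex.*

(ii) *$X$ carries a pointwise test if and only if it has an equivalent LUR norm.*

*Proof.* Let $g$ be a convexity test. The function
$$G(y)=g(y)+g(-y)-2g(0)+\|y\|$$
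is even, continuous, and strictly convex, with $G(0)=0$ and $G\ge\|\cdot\|$. For rational $r>0$, the Minkowski functional $p_r$ of $\{G\le r\}$ is an equivalent strictly convex norm, and $p_r(y)<1$ exactly when $G(y)<r$. Choose $c_r>0$ so small that $p=\sum_rc_rp_r$ is an equivalent norm. It is strictly convex, and hence so is the function $p^2$.

Suppose that $y_i\rightharpoonup x$ and $p(y_i)\to p(x)$. By (S), $p_r(y_i)\to p_r(x)$ for every $r$. Taking $r>G(x)$ shows that $\limsup G(y_i)\le G(x)$, and (S) gives $g(y_i)\to g(x)$. Thus every $g$-Kadec point of a convex set is a $p^2$-Kadec point of that set. Statement (i) follows from Theorem 1.

If $g$ is a pointwise test, then $p$ is Kadec by Proposition 1, and (K2) gives an LUR renorming. Conversely, the square of an LUR norm is a pointwise test by Proposition 1. ∎

The next corollary gives the meaning of a test in duality theory. It also replaces the segments of [4] by countably many concentric balls.

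COROLLARY 1. *Let $g$ be a convexity test and $f\in\mathcal F(X)$. Then $f$ is convex if and only if*
$$\inf_X(f+g-x^*)=\sup_{u^*\in X^*}\{-f^*(x^*-u^*)-g^*(u^*)\}\qquad\forall x^*\in X^*. \tag{3.2}$$
*If $g=p^2$ for an equivalent norm $p$, this is also equivalent to $(f+i_C)^{**}=f^{**}+i_C$ for all balls $C=\{p\le r\}$ with $r>0$ rational.*

*Proof.* By the Fenchel–Rockafellar theorem, the right-hand side of (3.2) equals $\inf_X(f^{**}+g-x^*)$. Hence (3.2) says that $(f+g)^*=(f^{**}+g)^*$, which is equivalent to $(*)$.

Convex functions satisfy the condition on balls. Conversely, that condition and the inequality $f+p^2\le f+i_C+r^2$ give $(f+p^2)^{**}(x)\le f^{**}(x)+r^2$ for all rational $r>p(x)$. Together with (2.1), this gives $(*)$. ∎

## 4. Nonconvex solutions in spaces containing $\ell_\infty$.

The space $\ell_\infty$ has the equivalent strictly convex norm $\|x\|_\infty+(\sum_k2^{-k}x_k^2)^{1/2}$. It has no equivalent Kadec norm [3, section II.7] and no equivalent wMLUR norm (see [6]). We refine the nested-cube argument behind such results, which goes back to Lindenstrauss and Troyanski, so as to control a convex function at every point of an infinite-dimensional cube.

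THEOREM 3. *Assume that $X$ contains an isomorphic copy of $\ell_\infty$. For every continuous convex $g:X\to\mathbb R$, there are two disjoint nonempty bounded closed convex sets whose union $A$ satisfies* (3.1). *In particular, $X$ carries no convexity test.*

*Proof.* Composing $g$ with a small multiple of the embedding, we may assume that $X=\ell_\infty$ and that $g$ is $L$-Lipschitz on the closed unit ball $B$. For $a\in B$ and infinite $M\subset\mathbb N$, define the *cube*
$$Q(a,M)=\{y\in B:\ y(n)=a(n)\ \ \forall n\notin M\}.$$
Note that $Q(b,M)=Q(a,M)$ whenever $b\in Q(a,M)$.

*Step* 1. Let $\psi$ be continuous and convex on $\ell_\infty$ and bounded on $B$, and let $\eta>0$. We show that every cube $Q=Q(a,M)$ contains a cube $Q(b,M')$, with $M'\subset M$, on which $\psi$ has oscillation at most $\eta$.

Take $b\in Q$ with $\psi(b)>\sup_Q\psi-\eta/2$, and take $b^*\in\partial\psi(b)$. Split $M$ into infinitely many disjoint infinite sets. The norms of the restrictions of $b^*$ to the vectors supported in these sets have sum at most $\|b^*\|$. For one of the sets, $M'$, this norm is at most $\eta/4$. Hence $\psi\ge\psi(b)-\eta/2>\sup_Q\psi-\eta$ on $Q(b,M')$.

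*Step* 2. Start with $Q_0=B$ and $M_0=\mathbb N$. At stage $j\ge1$, choose $m_j\in M_{j-1}$ larger than all earlier choices, and a finite $1/j$-net $W_j$ of $[-1,1]^j$ for the maximum norm. For $w\in W_j$, let $R_w$ be the affine map that overwrites the coordinates $m_1,\dots,m_j$ by $w$. Finitely many applications of Step 1 give a cube $Q_j=Q(a_j,M_j)\subset Q_{j-1}$, with $M_j\subset M_{j-1}$, on which every $g\circ R_w$, $w\in W_j$, has oscillation at most $1/j$.

The cubes are compact in the product topology, so there is $a\in\bigcap_jQ_j$. Put $Q=Q(a,\{m_1,m_2,\dots\})$. We claim that
$$|g(y)-g(y')|\le\frac{2L+1}{j}\quad\text{whenever }y,y'\in Q\text{ agree at }m_1,\dots,m_j. \tag{4.1}$$
Choose $w\in W_j$ within $1/j$ of these common values. Overwriting the same coordinates of $y$ and $y'$ by those of $a$ produces points of $Q(a,M_j)=Q_j$, since $m_l\in M_j$ for $l>j$. This does not change their images under $R_w$, so $|g(R_wy)-g(R_wy')|\le1/j$. The Lipschitz bound now gives (4.1).

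*Step* 3. Let $D$ be the set of $y\in Q$ for which $\tau(y)=\lim_jy(m_j)$ exists, and let $A_\pm=\{y\in D:\tau(y)=\pm1\}$. These three sets are nonempty, bounded, closed, and convex. Put $A=A_+\cup A_-$.

For $y\in D$, let $y_j^\pm\in A_\pm$ be obtained by replacing $y(m_l)$ by $\pm1$ for all $l>j$. By (4.1), $g(y_j^\pm)\to g(y)$, while
$$\frac{1+\tau(y)}2\,y_j^++\frac{1-\tau(y)}2\,y_j^-\to y\quad\text{in norm}.$$
Thus $(y,g(y))\in\overline{\operatorname{co}}\operatorname{epi}(g+i_A)$. It follows that $\overline{\operatorname{co}}A=D$ and $(g+i_A)^{**}\le g+i_D$. The reverse inequality is (2.1). Finally, $A$ is not convex, since $\tau(A)=\{-1,1\}$. ∎

COROLLARY 2. *A $\sigma$-Dedekind complete Banach lattice carries a convexity test if and only if it contains no isomorphic copy of $\ell_\infty$.*

*Proof.* If it contains no such copy, it is order continuous [8, Propositions 1.a.7 and 1.a.8]. Every order continuous Banach lattice has an equivalent LUR norm [2]. Apply Theorems 2 and 3. ∎

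## 5. A convexity test without local uniform rotundity.

Example 1 separates tests from pointwise tests on a given space. We now show that the two notions also define different classes of spaces.

THEOREM 4. *There is a Banach space $Z$ that carries a convexity test, but has no equivalent Kadec–Klee norm and no equivalent wMLUR norm. In particular, $Z$ has no equivalent LUR norm and carries no pointwise test.*

The space consists of bounded functions with countable supports. We shall construct $g$ so that $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ force uniform convergence *on the support of $x$*. This is enough, because a generic point of a separable closed convex set has the largest support occurring in that set.

We need the following variant of a standard renorming device of Troyanski and Deville; compare [5, Lemma 1.1 and Proposition 1.2].

LEMMA 3. *Let $\Omega$ be infinite, and let $T:X\to c_0(\Omega)$ be linear and injective, with $\|T\|\le1$. For each nonempty finite $F\subset\Omega$, let $\mathcal C_F$ be a nonempty countable family of nonempty convex subsets of $X$, with $\mathcal C_F\subset\mathcal C_{F'}$ when $F\subset F'$. Then there is a continuous strictly convex $g:X\to\mathbb R$ such that $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ imply*
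$$d(y_i,C)\to d(x,C)\quad\text{whenever }C\in\mathcal C_F\text{ and }F\subset\operatorname{supp}Tx.$$

*Proof.* Write $\mathcal C_F=\{C_{F,m}:m\in\mathbb N\}$ and $\phi_{F,m}=d(\cdot,C_{F,m})-d(0,C_{F,m})$, so that $|\phi_{F,m}|\le\|\cdot\|$. The functions
$$\Phi_{n,m,l}(y)=\sup_{\#F=n}\Big\{\sum_{\gamma\in F}|Ty(\gamma)|+\frac1l\,\phi_{F,m}(y)\Big\}$$
are convex and $(n+1)$-Lipschitz, and they vanish at $0$. Let $p$ be an equivalent LUR norm on $c_0(\Omega)$, given by (K3), and set
$$g(y)=\|y\|+p(Ty)^2+\sum_{n,m,l\ge1}2^{-n-m-l}\Phi_{n,m,l}(y).$$
This function is continuous, and it is strictly convex because $T$ is injective.

Let $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$. By (S), each summand converges to its value at $x$. In particular, $Ty_i\to Tx$ in norm, and eventually $\|y_i\|\le R:=\|x\|+1$.

Enlarging the given set $F$, we may assume that $F=\{\gamma:|Tx(\gamma)|\ge\eta\}$ for some $\eta>0$. Put $n=\#F$, and take $\theta>0$ such that $|Tx|\le\eta-3\theta$ outside $F$. If $\|Ty-Tx\|_\infty\le\theta$, the sum of $|Ty|$ over $F$ exceeds its sum over any other $n$-element set by at least $\theta$. So, for $l>2R/\theta$, the supremum defining $\Phi_{n,m,l}(y)$ is attained at $F$ when $y=x$, and eventually when $y=y_i$. Hence $\phi_{F,m}(y_i)\to\phi_{F,m}(x)$ for every $m$. ∎

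We now define $Z$, using a signed version of the tree of injections from Haydon's work [5]. Let $\Upsilon$ be the set of maps $t:\alpha\to\mathbb Z\setminus\{0\}$, where $\alpha=\ell(t)$ is a countable ordinal, such that $\beta\mapsto|t(\beta)|$ is injective and
$$\operatorname{fr}(t):=\mathbb N\setminus\{|t(\beta)|:\beta<\ell(t)\}$$
is infinite. Write $s\preceq t$ if $t$ extends $s$, and $t|\beta$ for the restriction of $t$ to $\beta$. The immediate successors of $t$ are $t^\frown(\pm n)$, with $n\in\operatorname{fr}(t)$.

Put $\Omega=\Upsilon\times\mathbb N$ and $\Omega_s=\{(u,m)\in\Omega:u\succeq s\}$. Incomparable nodes $s$ give disjoint sets $\Omega_s$. Define $x_t\in\ell_\infty(\Omega)$ by
$$x_t(s,m)=\begin{cases}\operatorname{sign}t(\beta)&\text{if }s=t|\beta,\ \beta<\ell(t),\text{ and }m\ge|t(\beta)|,\\0&\text{otherwise,}\end{cases}$$
and let $Z$ be the closed linear span of $\{x_t:t\in\Upsilon\}$. We record four properties.

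**(Z1)** If $s\preceq t$, then $x_t-x_s$ is supported in $\Omega_s$ and has norm at most $1$.

**(Z2)** For $n\in\operatorname{fr}(t)$, we have $x_{t^\frown(\pm n)}=x_t\pm v_{t,n}$, where $v_{t,n}$ equals $1$ on $\{(t,m):m\ge n\}$ and $0$ elsewhere.

**(Z3)** The formula $Tx(s,m)=x(s,m)/m$ defines an operator $T:Z\to c_0(\Omega)$ with $\|T\|\le1$ and $\operatorname{supp}Tx=\operatorname{supp}x$. Indeed, injectivity of $\beta\mapsto|t(\beta)|$ shows that $x_t$ has at most $k^2$ nonzero coordinates with $m\le k$. In particular, $T$ is injective and all supports are countable.

**(Z4)** If $\ell(t)$ is a nonzero limit ordinal, there is $\delta_t\in Z^*$ with $\|\delta_t\|\le1$ such that $\delta_t(x_u)=1$ for $u\succeq t$, and $\delta_t(x_u)=0$ otherwise. Take
$$\delta_t(x)=\lim_{\beta\uparrow\ell(t)}\operatorname{sign}t(\beta)\cdot x\big(t|\beta,\,|t(\beta)|\big).$$
If $u$ does not extend $t$, it fails to extend some $t|\beta$ with $\beta<\ell(t)$. So the limit has the stated values on the vectors $x_u$, and by density it exists on all of $Z$.

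PROPOSITION 2. *There is a continuous strictly convex $g:Z\to\mathbb R$ such that $y_i\rightharpoonup x$ and $g(y_i)\to g(x)$ imply $y_i\to x$ uniformly on $\operatorname{supp}x$.*

*Proof.* Put $K_s=\operatorname{co}\{x_u:u\succeq s\}$. For nonempty finite $F\subset\Omega$, let $V_F$ consist of all nodes $s\preceq u$ with $(u,m)\in F$ for some $m$, together with their immediate successors. This set is countable. Let $\mathcal C_F$ be the family of finite sums of rational multiples of the sets $\{x_s\}$ and $K_s$, with $s\in V_F$. Take $g$ from Lemma 3, applied to the operator in (Z3).

Let $y_i\rightharpoonup x\ne0$ and $g(y_i)\to g(x)$, and fix $\varepsilon>0$. Call a node $s$ *visible* if $\Omega_s$ meets $\operatorname{supp}x$. The empty node is visible, and so is every initial segment of a visible node.

*Step* 1. Choose a finite rational combination $z=\sum_ja_jx_{t_j}$ with $\|x-z\|<\varepsilon$. Replace each invisible $t_j$ by its shortest invisible initial segment. By (Z1), this leaves $z(s,m)$ unchanged for visible $s$. Every proper initial segment of every $t_j$ is now visible, so $z(s,m)=0=x(s,m)$ for invisible $s$. Thus $\|x-z\|<\varepsilon$ still holds.

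Merge equal nodes, and number them so that $t_1,\dots,t_k$ are the invisible ones of limit length, where possibly $k=0$. Each remaining $t_j$ is visible or is an immediate successor of a visible node.

For $j\le k$, no other $t_{j'}$ extends $t_j$, as it would then have an invisible proper initial segment. Since $\ell(t_j)$ is a limit ordinal, there is $s_j\prec t_j$ that no other $t_{j'}$ extends. The nodes $s_1,\dots,s_k$ are visible and pairwise incomparable. Therefore
$$C=\sum_{j\le k}a_jK_{s_j}+\sum_{j>k}a_jx_{t_j}$$
belongs to $\mathcal C_F$ for some nonempty finite $F\subset\operatorname{supp}x$, and $z\in C$.

*Step* 2. By Lemma 3 and weak convergence, eventually there is $z_i\in C$ with $\|y_i-z_i\|<\varepsilon$, and $|\delta_{t_j}(y_i-x)|<\varepsilon$ for all $j\le k$. Fix such an index $i$, and write
$$z_i-z=\sum_{j\le k}w_j,\qquad w_j=a_j\sum_{u\succeq s_j}\lambda_{j,u}(x_u-x_{t_j}),$$
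where, for each $j$, the $\lambda_{j,u}$ are the coefficients of a finite convex combination.

By (Z1), the $w_j$ are supported in the pairwise disjoint sets $\Omega_{s_j}$. By (Z4) and incomparability, $\delta_{t_j}(w_{j'})=0$ for $j'\ne j$. Hence
$$|a_j|\sum_{u\not\succeq t_j}\lambda_{j,u}=|\delta_{t_j}(z_i-z)|<3\varepsilon.$$
The terms of $w_j$ with $u\succeq t_j$ are supported in $\Omega_{t_j}$, which misses $\operatorname{supp}x$. The other terms have total norm at most $6\varepsilon$. As the $w_j$ have disjoint supports, $|z_i-z|\le6\varepsilon$ on $\operatorname{supp}x$. Consequently, $|y_i-x|\le8\varepsilon$ there. ∎

The next argument adapts Haydon's method of finding bad points of increasing functions on trees [5]. We use the fact that a bounded sequence in $\ell_\infty(\Omega)$ with disjoint supports is weakly null.

PROPOSITION 3. *For every equivalent norm $p$ on $Z$, there is $t\in\Upsilon$ such that $p(x_t\pm v_{t,n})\to p(x_t)$ as $n\to\infty$ in $\operatorname{fr}(t)$.*

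*Proof.* Define the bounded function $\mu(s)=\inf\{p(x_u):u\succeq s\}$. We first show that every node $u$ satisfies
$$p(x_u)\le\liminf_{n\in\operatorname{fr}(u)}\tfrac12\big[\mu(u^\frown n)+\mu(u^\frown(-n))\big]. \tag{5.1}$$
Choose $w_n^\pm\succeq u^\frown(\pm n)$ with $p(x_{w_n^\pm})\le\mu(u^\frown(\pm n))+1/n$. By (Z1) and (Z2), the vectors $\frac12(x_{w_n^+}+x_{w_n^-})-x_u$ are bounded and supported in the pairwise disjoint sets $\Omega_{u^\frown n}\cup\Omega_{u^\frown(-n)}$. They are weakly null, and (5.1) follows from the weak lower semicontinuity and convexity of $p$.

Start with $s_0=\emptyset$ and $R_0=\emptyset$. Given a node $s_k$ and a finite set $R_k\subset\operatorname{fr}(s_k)$, put
$$\Upsilon_k=\{u\succeq s_k:R_k\subset\operatorname{fr}(u)\},\qquad \nu_k=\sup_{\Upsilon_k}\mu.$$
Choose $s_{k+1}\in\Upsilon_k$ with $\mu(s_{k+1})>\nu_k-2^{-k}$. Form $R_{k+1}$ by adding to $R_k$ one new element of $\operatorname{fr}(s_{k+1})$. The union $t=\bigcup_ks_k$ belongs to $\Upsilon$, since its absolute values omit the infinite set $\bigcup_kR_k$.

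Let $n\in\operatorname{fr}(t)\setminus R_k$ and $u=t^\frown(\pm n)$. All but finitely many immediate successors of $u$ belong to $\Upsilon_k$. By (5.1),
$$p(x_t\pm v_{t,n})\le\nu_k<\mu(s_{k+1})+2^{-k}\le p(x_t)+2^{-k}.$$
Thus $\limsup_np(x_t\pm v_{t,n})\le p(x_t)$ for both signs. Since $p(x_t+v_{t,n})+p(x_t-v_{t,n})\ge2p(x_t)$, both sequences converge to $p(x_t)$. ∎

*Proof of Theorem* 4. Take $g$ from Proposition 2, and let $D\subset Z$ be nonempty, closed, convex, and separable. The set $S=\bigcup_{y\in D}\operatorname{supp}y$ is countable, since it is the union of the supports of a dense sequence in $D$.

For $\gamma\in S$, the set $\{y\in D:y(\gamma)\ne0\}$ is open in $D$, and it is dense by convexity. By Baire's theorem, the points $x\in D$ with $\operatorname{supp}x=S$ are dense in $D$. All elements of $D$ vanish outside $S$, so Proposition 2 shows that these points are $g$-Kadec points of $D$. By Theorem 1, $g$ is a convexity test.

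Now let $p$ be any equivalent norm, and take $t$ from Proposition 3. The functional $x\mapsto\lim_mx(t,m)$ is well defined and continuous on $Z$, because each $x_u(t,\cdot)$ is eventually constant. It equals $1$ at every $v_{t,n}$. Hence $(v_{t,n})$ is not weakly null, and $p$ is not wMLUR.

For $n\in\operatorname{fr}(t)$, let $n'$ be the next element of $\operatorname{fr}(t)$, and put
$$y_n=\tfrac12(x_t+v_{t,n})+\tfrac12(x_t-v_{t,n'}).$$
The vectors $y_n-x_t$ have disjoint supports and supremum norm $1/2$. Thus $y_n\rightharpoonup x_t$, but not in norm. Proposition 3 and weak lower semicontinuity give $p(y_n)\to p(x_t)$, so $p$ is not Kadec–Klee. The last assertion follows from Theorem 2(ii). ∎

*Remark* 1. Haydon [5] constructed a space with a Kadec norm and no equivalent strictly convex norm. By Theorem 2(i), it carries no test. Together with Theorem 4, this shows that Kadec renormability is neither necessary nor sufficient for the existence of a convexity test. We do not know whether wMLUR renormability is sufficient.
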